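\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\bG}{\overline{G}}

\begin{document}

\title{\textsf{Change point models and self-exciting birth processes; a sharp lower bound on the birth rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rates of a pure birth process switch from $\lambda_0(k)$ to
$\lambda_1(k)\ge\lambda_0(k)$ at an unobserved, continuously distributed time.
We ask when adding arrivals to the observed history can never lower the
stochastic intensity. If the hazard rate of the change point is eventually
bounded by a constant smaller than $\liminf_k(\lambda_1(k)-\lambda_0(k))$, this
property forces the rates either to be constant or to grow at least linearly.
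We find the best constant in this bound and show that, for exponential change
points, the restriction on the hazard rate cannot be relaxed. We also
characterize the rates that have the property under all continuous laws of the
change point.
\end{abstract}

MSC 2020 \textit{subject classification}: 60G55, 60J27, 60K10, 90B25.

\section{Introduction}

Let $U$ be a positive random time with continuous distribution function $G$,
and put $\bG=1-G$. Given $U=u$, let $\{N_t\}_{t\ge0}$ be a pure birth process
started at $0$, whose rate in state $k$ is $\lambda_0(k)$ before time $u$ and
$\lambda_1(k)$ afterwards. Following De Santis and Spizzichino \cite{DS}, we
call this a \textit{conditionally pure birth} process,
CPB$(G,\lambda_0,\lambda_1)$. We always assume
$0<\lambda_0(k)\le\lambda_1(k)$, and we write
\[
d_k=\lambda_1(k)-\lambda_0(k),\qquad r_k=\lambda_1(k)/\lambda_0(k).
\]
Only the arrivals are observed. If the history $h$ on $[0,t]$ consists of $k$
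arrival times, the stochastic intensity at time $t$ is
\begin{equation}\label{mu}
\mu(h)=\lambda_0(k)+d_k\,P(U\le t\mid h).
\end{equation}
We say that the process is \textit{self-exciting} if
\begin{equation}\label{se}
\mu(h'')\ge\mu(h')
\end{equation}
whenever $h',h''$ are histories on the same interval and $h''$ is obtained by
adding arrivals to $h'$. Monotonicity conditions of this type were studied by
Kwieci\'nski and Szekli \cite{KS}, who used them to prove association.

The main comparison in \cite{DS} is between histories with equally many
arrivals. In their last section, the authors ask whether it extends to
(\ref{se}), and point out that further assumptions on the rates are needed.
They do not identify these assumptions, and we know of no later work that does.

Two cases are immediate. If both sequences of rates are constant, an added
arrival is evidence for the change, and (\ref{se}) holds. If there is no change
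($\lambda_0=\lambda_1$) and the rates increase with $k$, it holds trivially. One
might therefore expect it to hold when both sequences increase. Our main result
shows that, for change points that are not too quick, any dependence on $k$
destroys (\ref{se}) unless the growth is at least linear. The assumption is:
\begin{itemize}
\item[(H)] $\bG(t)>0$ for all $t$, and there are $t_*<\infty$ and
$\theta<\liminf_k d_k$ such that, on $[t_*,\infty)$, $G$ has a density
$g\le\theta\,\bG$.
\end{itemize}

\begin{theorem}\label{t1}
Assume {\rm(H)}. If CPB$(G,\lambda_0,\lambda_1)$ is self-exciting, then either
$\lambda_0(\cdot)$ and $\lambda_1(\cdot)$ are both constant, or
\begin{equation}\label{bound}
\liminf_{n\to\infty}\frac{\lambda_0(n)}{d_0+\dots+d_{n-1}}\ \ge\
\sup_{j\ge0}\frac{\sqrt{\lambda_1(j)}-\sqrt{\lambda_0(j)}}
{\sqrt{\lambda_1(j)}+\sqrt{\lambda_0(j)}}.
\end{equation}
In the second case $\liminf_n\lambda_0(n)/n>0$.
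\end{theorem}

The theorem concerns one fixed prior $G$, and no regularity of the rates is
assumed. The next result shows how sharp it is.

\begin{theorem}\label{t2}
{\rm a)} Let $\lambda_i(k)=\alpha_i+\beta k$, with $0<\alpha_0<\alpha_1$ and
$\beta\ge0$, and let $G$ be any continuous prior. The process is self-exciting
if and only if
\[
\beta=0\qquad\text{or}\qquad\beta\ge(\sqrt{\alpha_1}-\sqrt{\alpha_0})^2 .
\]
At $\beta=(\sqrt{\alpha_1}-\sqrt{\alpha_0})^2$, equality holds in
{\rm(\ref{bound})}.

{\rm b)} Let $a>0$ and $0<d_0<d$. Suppose that $\bG>0$ and that $G$ has a
density $g\ge d\,\bG$ on $(0,\infty)$. Then the bounded, non-constant rates
\[
\lambda_0(k)=a,\qquad\lambda_1(k)=a+d-(d-d_0)(1+d_0/a)^{-k}
\]
give a self-exciting process.
\end{theorem}

In particular, let $U$ be exponential with rate $\theta$, and let $d>0$. A
self-exciting CPB process with bounded rates, not both constant, and with
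$d_k\to d$ \textit{exists if and only if $d\le\theta$}.

Finally, we determine the rates for which (\ref{se}) holds regardless of the
prior. Write $\Delta x_k=x_{k+1}-x_k$ for any sequence, and set
\[
c_k=\begin{cases}r_k/r_0&\text{if }d_0\ge d_1\ge\dots\ge d_{k+1},\\
0&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{t3}
CPB$(G,\lambda_0,\lambda_1)$ is self-exciting for every continuous $G$ if and
only if $\lambda_0(\cdot)$ and $\lambda_1(\cdot)$ are nondecreasing and
\begin{equation}\label{crit}
\sqrt{\Delta\lambda_0(k)}+\sqrt{c_k\,\Delta\lambda_1(k)}\ \ge\
\sqrt{(1-c_k)\,d_k}\qquad\text{for all }k\ge0.
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{t2}\,a) describes a Yule process with a hidden increase in the
immigration rate. A small reproduction rate destroys self-excitation, and a
large one restores it. The mechanism is \textit{explaining away} \cite{Pe}. An
extra early arrival raises all later rates, so later arrivals become weaker
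evidence for the change. Its direct effect is only $\beta$, whereas its effect
on the posterior accumulates over all later arrivals. The function
$(\sqrt r-1)/(\sqrt r+1)$ in (\ref{bound}) is the largest difference between two
probabilities with odds ratio $r$. It is familiar as Birkhoff's contraction
coefficient \cite{Bi}.
\end{remark}

Section~\ref{s2} collects the facts we need on posterior odds.
Theorem~\ref{t1} is proved in Section~\ref{s3}, and Theorems~\ref{t2}
and~\ref{t3} in Section~\ref{s4}. Section~\ref{s5} contains a reliability
application and comments on \cite{DS}.

The likelihood formulas we use are standard; see \cite{Br}, and \cite{CE,MS} for
filters with history-dependent rates. For constant rates see \cite{HJ,PS}. The
boundary between the cases $\theta<d$ and $\theta\ge d$ is well known in the
Poisson disorder problem \cite{PS}.

\section{Posterior odds and an extra initial arrival}\label{s2}

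From now on $a_k=\lambda_0(k)$, $b_k=\lambda_1(k)$ and
$R_k=r_0\cdots r_{k-1}$, with $R_0=1$. Let $h$ have arrivals $t_1,\dots,t_k$ in
$[0,t]$, and let $n_h(v)$ count those in $[0,v]$. For $u\le t$, the likelihood
ratio of $\{U=u\}$ against $\{U>t\}$ is
\begin{equation}\label{L}
L(u;h)=\Big(\prod_{i:\,t_i>u}r_{i-1}\Big)
\exp\Big(-\int_u^t d_{n_h(v)}\,dv\Big).
\end{equation}
Put
\[
\Psi(h)=\int_0^tL(u;h)\,G(du),\qquad\phi(h)=\frac{\Psi(h)}{\bG(t)},\qquad
F_k(x)=\frac{a_k+b_kx}{1+x}.
\]
By Bayes' formula, $\phi(h)\in[0,\infty]$ is the posterior odds of $\{U\le t\}$,
and $\mu(h)=F_k(\phi(h))$. The function $F_k$ is nondecreasing.

Since $G$ has no atoms, this version of $\mu$ is continuous on
$\{0\le t_1\le\dots\le t_k\le t\}$. We may thus use histories with simultaneous
arrivals, or with arrivals at the endpoints. Any violation of (\ref{se})
persists on an open set of ordinary pairs of histories.

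Let $h$ be a history on $[0,s]$ with $k$ arrivals. We use three operations.
\begin{itemize}
\item Appending an arrival at time $s$ multiplies $\Psi$ and $\phi$ by $r_k$.
\item Waiting for a time $\tau$ with no arrival gives a history $h[\tau]$ with
\begin{equation}\label{wait}
\Psi(h[\tau])=e^{-d_k\tau}\Psi(h)+\int_s^{s+\tau}e^{-d_k(s+\tau-u)}G(du).
\end{equation}
\item Adding an arrival at time $0$ gives a history $h^+$. It evolves under the
first two operations with $r_{k+1},d_{k+1}$ in place of $r_k,d_k$.
\end{itemize}
The history on $[0,t]$ whose $j$ arrivals are all at time $0$ has $\Psi$ equal to
\[
\psi_j(t)=\int_0^te^{-d_j(t-u)}G(du).
\]
Let $u_0=\sup\{t:G(t)=0\}$. Then $\psi_j(t)/G(t)\to1$ as $t\downarrow u_0$.

\begin{lemma}\label{l1}
If the process is self-exciting, then $a_k$ is nondecreasing. Moreover, either
$b_k\to\infty$, or $b_k$ is bounded and $\sum_k|\Delta b_k|<\infty$.
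\end{lemma}

\begin{proof}
Letting $t\to0$ in (\ref{se}) gives $a_{k+1}\ge a_k$. Now fix $t$ with
$0<G(t)<1$, and let $x>0$ be the odds of the empty history on $[0,t]$. Compare
$k$ arrivals at time $t$ with $n>k$ arrivals at time $t$. We get
\[
b_n\ge F_k(R_kx)=b_k-\frac{d_k}{1+R_kx}\ge\frac{x}{1+x}\,b_k .
\]
So $b_k$ is bounded or tends to infinity. The same inequality gives
\[
b_k-b_{k+1}\le\frac{d_k}{xR_k}=\frac{b_k}{x}\Big(\frac1{R_k}-\frac1{R_{k+1}}\Big).
\]
If $b_k$ is bounded, its decreases are therefore summable, and hence so are its
increases.
\end{proof}

\begin{lemma}\label{l2}
Suppose that the process is self-exciting and $R_k\to\infty$. Let $M>1$,
$\varepsilon>0$ and $j$ satisfy $(1+\varepsilon)M^2<r_j$. Then, for all large $k$
with $r_k\le1+\varepsilon$,
\begin{equation}\label{good}
F_{k+1}(1/M)\ge F_k(M).
\end{equation}
\end{lemma}

\begin{proof}
Let $h$, on $[0,t]$, have $j$ arrivals at $0$ and $k-j$ at $t$. Then
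\[
\phi(h)=\frac{R_k}{R_j}\,\frac{\psi_j(t)}{\bG(t)},\qquad
\frac{\phi(h^+)}{\phi(h)}=\frac{r_k}{r_j}\,\frac{\psi_{j+1}(t)}{\psi_j(t)}.
\]
Since $R_k\to\infty$, we can choose $t=t(k)\to u_0$ so that $\phi(h)=M$. The last
quotient then tends to $1$, so $\phi(h^+)\le1/M$ for the indices considered.
Apply (\ref{se}).
\end{proof}

With $p=1/(1+M)$, inequality (\ref{good}) can be written
\begin{equation}\label{good2}
\Delta a_k+p\,\Delta d_k\ge(1-2p)\,d_k,\qquad 1-2p=\frac{M-1}{M+1}.
\end{equation}

Under (H) we may and do enlarge $t_*$ so that $G(t_*)>0$.

\begin{lemma}\label{l3}
Assume {\rm(H)}. Let $h$ have $k$ arrivals in $[0,s]$, where $s\ge t_*$ and
$d_k,d_{k+1}>\theta$. If $\Psi(h^+)\le\rho\,\Psi(h)$, then for all $\tau\ge0$
\begin{gather}
e^{-d_k\tau}\phi(h)\le\phi(h[\tau])\le
e^{-(d_k-\theta)\tau}\phi(h)+\frac{\theta}{d_k-\theta},\label{w1}\\
\phi(h[\tau]^+)\le\rho\,e^{-\tau\Delta d_k}\phi(h[\tau])
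+\frac{\theta}{d_{k+1}-\theta}.\label{w2}
\end{gather}
In particular, $\phi(h[\tau])$ takes every value in
$(\theta/(d_k-\theta),\phi(h)]$.
\end{lemma}

\begin{proof}
Let $t=s+\tau$. For $s\le u\le t$ we have $\bG(u)\le e^{\theta(t-u)}\bG(t)$, and
so $g(u)\le\theta e^{\theta(t-u)}\bG(t)$. The integral in (\ref{wait}) is thus at
most $\bG(t)\,\theta/(d_k-\theta)$, and (\ref{w1}) follows. For (\ref{w2}), apply
(\ref{wait}) to $h^+$ and use
$e^{-d_{k+1}\tau}\Psi(h^+)\le\rho\,e^{-\tau\Delta d_k}\Psi(h[\tau])$.
\end{proof}

\section{Extremal histories and proof of Theorem \ref{t1}}\label{s3}

Throughout this section (H) holds and the process is self-exciting. We treat the
two alternatives of Lemma~\ref{l1} separately.

\begin{proposition}\label{p1}
If $b_k$ is bounded, then $a_k$ and $b_k$ are constant.
\end{proposition}

\begin{proof}
By Lemma~\ref{l1}, $a_k\to a$, $d_k\to d>\theta$ and $r_k\to r>1$. Also
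$\sum|\Delta d_k|<\infty$, so $k\,\Delta d_k\to0$ along a subsequence.

\textit{Step 1.} We claim that every history $h$ with $j$ arrivals satisfies
\begin{equation}\label{rig}
r\,\Psi(h^+)\ge r_j\,\Psi(h).
\end{equation}
Suppose not, and put $q=r\Psi(h^+)/(r_j\Psi(h))<1$. Append $k-j$ arrivals at the
right endpoint of $h$, and wait until time $t_*$ if it has not yet been reached.
The resulting histories $H_k$ are all on the same interval. As $k\to\infty$,
\[
\phi(H_k)\to\infty,\qquad\log\phi(H_k)=O(k),\qquad
\Psi(H_k^+)/\Psi(H_k)\to q.
\]
Choose $M>1+\theta/(d-\theta)$ so large that $M':=qM+\theta/(d-\theta)<M$. By
(\ref{w1}), for large $k$ there is a waiting time $\tau_k=O(k)$ with
$\phi(H_k[\tau_k])=M$. Along our subsequence $\tau_k\Delta d_k\to0$, so
(\ref{w2}) gives $\limsup\phi(H_k[\tau_k]^+)\le M'$. Passing to the limit in
(\ref{se}), we get
\[
a+d\,\frac{M'}{1+M'}\ge a+d\,\frac{M}{1+M},
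\]
which is false. This proves (\ref{rig}).

Apply (\ref{rig}) to the history with $j$ arrivals at $0$, and let
$t\downarrow u_0$. We obtain
\begin{equation}\label{rj}
r_j\le r\qquad\text{for all }j.
\end{equation}

\textit{Step 2.} We now average (\ref{rig}) over random histories. Fix $j$ and
$t>u_0$. Put $S_j=t$ and $S_{m+1}=S_m+E_m$ for $m\ge j$, where the $E_m$ are
independent and exponential with rates $a_{m+1}$. Let $\mathcal H_k$ be the
history on $[0,S_k]$ with $j$ arrivals at $0$ and further arrivals at
$S_{j+1},\dots,S_k$. Since $a_{m+1}\ge a_m$,
\[
E\big[r_me^{-d_mE_m}\big]=\frac{1+d_m/a_m}{1+d_m/a_{m+1}}\ge1,\qquad
E\big[r_{m+1}e^{-d_{m+1}E_m}\big]=1 .
\]
For $u\le t$, (\ref{L}) and independence give
\[
E\,L(u;\mathcal H_k)\ge e^{-d_j(t-u)},\qquad
E\,L(u;\mathcal H_k^+)=e^{-d_{j+1}(t-u)}.
\]
For $u>t$, condition on $\{S_i\le u<S_{i+1}\}$, where $j\le i<k$. By lack of
memory, the same computation shows that the conditional mean of
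$L(u;\mathcal H_k)$ is at least $1$, and that of $L(u;\mathcal H_k^+)$ equals
$1$. Hence, with $\zeta_k=\int_t^\infty P(S_k>u)\,G(du)\in[0,1]$,
\[
E\,\Psi(\mathcal H_k)\ge\psi_j(t)+\zeta_k,\qquad
E\,\Psi(\mathcal H_k^+)=\psi_{j+1}(t)+\zeta_k .
\]
By (\ref{rig}), $r(\psi_{j+1}(t)+\zeta_k)\ge r_k(\psi_j(t)+\zeta_k)$. Letting
$k\to\infty$ yields $\psi_{j+1}(t)\ge\psi_j(t)$, that is, $d_{j+1}\le d_j$.

It follows that $r_j=1+d_j/a_j$ is nonincreasing with limit $r$. By (\ref{rj}),
$r_j=r$ for all $j$. Then $d_j=(r-1)a_j$ is both nonincreasing and
nondecreasing, and the rates are constant.
\end{proof}

For unbounded rates, we first build a history which is overwhelming evidence for
the change, and which an initial arrival explains away to an arbitrary degree.
Define
\[
\tau_m=\begin{cases}2/(a_m+b_m)&\text{if }\Delta d_m>0,\\0&\text{otherwise,}\end{cases}
\qquad s_0=t_*,\quad s_{m+1}=s_m+\tau_m .
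\]
From here on, $H_m$ denotes the history on $[0,s_m]$ with arrivals
$s_1,\dots,s_m$. Put
\[
x_m=\Psi(H_m),\qquad\rho_m=\frac{\Psi(H_m^+)}{\Psi(H_m)},\qquad
\gamma_m=\tau_m\Delta d_m-\log\frac{r_{m+1}}{r_m}.
\]

\begin{lemma}\label{l4}
If $b_k\to\infty$ and $\limsup r_k>1$, then $\gamma_m\ge0$ for all $m$,
$x_m\to\infty$ and $\rho_m\to0$.
\end{lemma}

\begin{proof}
The function $f(r)=r\exp(-2(r-1)/(r+1))$ is strictly increasing on $[1,\infty)$,
with $f(1)=1$. We have $x_0>0$ and
\begin{equation}\label{xm}
x_{m+1}\ge r_me^{-d_m\tau_m}x_m\ge f(r_m)\,x_m .
\end{equation}
So $x_m$ increases to infinity.

If $\Delta d_m\le0$, then $\gamma_m=\log(r_m/r_{m+1})\ge0$. If $\Delta d_m>0$,
then $a_{m+1}\ge a_m$ gives $r_{m+1}/r_m\le1+\Delta d_m/b_m$, whence
$\gamma_m\ge(\tau_m-1/b_m)\Delta d_m$. In both cases
\[
\gamma_m\ge\max\Big\{\log\frac{r_m}{r_{m+1}},\
\frac{r_m-1}{r_m+1}\,\frac{\max(\Delta d_m,0)}{b_m}\Big\}\ge0 .
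\]
Suppose that $\sum\gamma_m<\infty$. The decreases of $\log r_m$ are then
summable, so $r_m$ has a limit in $(1,\infty]$. Thus $d_m/b_m$ is eventually
bounded away from $0$, and $d_m\to\infty$. For some $c>0$ and all large $m$,
\[
\gamma_m\ge c\,\frac{\max(\Delta d_m,0)}{d_m}\ge c\log\frac{d_{m+1}}{d_m},
\]
a contradiction. Hence $\sum\gamma_m=\infty$.

By (\ref{wait}) and (\ref{xm}),
\begin{equation}\label{rho}
\rho_{m+1}\le e^{-\gamma_m}\rho_m+\frac{\xi_m}{x_{m+1}},\qquad
\xi_m=r_{m+1}\int_{s_m}^{s_{m+1}}e^{-d_{m+1}(s_{m+1}-u)}G(du).
\end{equation}
If $r_{m+1}\le2$, then $\xi_m\le2(G(s_{m+1})-G(s_m))$. If $r_{m+1}>2$, then
$g\le\theta$ gives $\xi_m\le\theta r_{m+1}/d_{m+1}\le2\theta/a_0$. Along the
indices of this second kind $x_{m+1}$ grows geometrically, because
$x_{m+2}\ge f(2)x_{m+1}$. Therefore $\sum\xi_m/x_{m+1}<\infty$. Together with
$\gamma_m\ge0$ and $\sum\gamma_m=\infty$, (\ref{rho}) gives $\rho_m\to0$.
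\end{proof}

\begin{proposition}\label{p2}
Let $b_k\to\infty$ and $\varepsilon>0$, and suppose that
$K=\{k:r_k>1+\varepsilon\}$ is infinite. Then
$\liminf_{k\in K}\Delta a_k/d_k\ge1$.
\end{proposition}

\begin{proof}
Lemma~\ref{l4} applies, and $d_k\to\infty$ along $K$.

\textit{Step 1.} Consider any sequence of indices $k\to\infty$ along which
$d_{k+1}\ge d_k\to\infty$. Fix $M>1$. Since $\phi(H_k)\ge x_k\to\infty$,
Lemma~\ref{l3} provides $\tau$ with $\phi(H_k[\tau])=M$. The first inequality of
(\ref{w1}) shows that $\tau\ge1/d_k$ for large $k$. Using (\ref{w2}) and
$ye^{1-y}\le1$, we get
\begin{align*}
\mu(H_k[\tau]^+)&\le a_{k+1}+\rho_kM\,d_{k+1}e^{1-d_{k+1}/d_k}
+\frac{\theta d_{k+1}}{d_{k+1}-\theta}\\
&\le a_{k+1}+\rho_kMd_k+2\theta .
\end{align*}
By (\ref{se}) this is at least $a_k+d_kM/(1+M)$. As $\rho_k\to0$ and $M$ is
arbitrary, $\liminf\Delta a_k/d_k\ge1$ along the sequence. This settles the
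indices $k\in K$ with $d_{k+1}\ge d_k$.

It also shows that $a_k\to\infty$. Otherwise $d_k\to\infty$ along all integers,
so $d_{k+1}\ge d_k$ infinitely often, and $\Delta a_k$ would be unbounded.

\textit{Step 2.} Now let $k\to\infty$ through the indices of $K$ with
$d_{k+1}<d_k$. Let $l=l(k)\le k$ be the least index with
$d_l>d_{l+1}>\dots>d_{k+1}$. Then
\[
d_l\to\infty,\quad l\to\infty,\quad d_{l-1}\le d_l,\quad
r_l\ge\dots\ge r_k>1+\varepsilon .
\]
The quantity
\[
\omega_m=\frac{r_m\theta}{d_m-\theta}
=\frac{\theta}{d_m-\theta}+\frac{\theta}{a_m}\,\frac{d_m}{d_m-\theta}
\]
is bounded for large $m$, and $\omega_l\to0$. Fix
$M>\max(3,\limsup_m\omega_m)$.

Start from $H_{l-1}$, wait for a time $\tau\ge\tau_{l-1}$, and append an
arrival. Call the result $h$. At $\tau=\tau_{l-1}$ we have $\phi(h)\ge x_l$, and
by (\ref{w1}) $\limsup_{\tau\to\infty}\phi(h)\le\omega_{l-1}$. So for large $k$
we can arrange $\phi(h)=M$. Then (\ref{w2}) and $\Delta d_{l-1}\ge0$ give
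\[
\phi(h^+)\le\rho_{l-1}\frac{r_l}{r_{l-1}}e^{-\tau\Delta d_{l-1}}M+\omega_l
\le\rho_{l-1}e^{-\gamma_{l-1}}M+\omega_l\longrightarrow0 .
\]
Take $k$ so large that $3^{2/\varepsilon}\phi(h^+)\le1/M$. We prove by induction
on $i=l,\dots,k$ that
\begin{equation}\label{ind}
\Delta a_i\ge\frac{M-1}{M+1}\,d_i .
\end{equation}
Suppose this holds at all indices $m$ with $l\le m<i$. For these,
$a_{m+1}\ge d_m/2>d_{m+1}/2$, so $r_{m+1}\le3$. Summing, we also get
$a_i\ge(i-l)d_i/2\ge(i-l)\varepsilon a_i/2$, so $i-l\le2/\varepsilon$.

Append $i-l$ arrivals to $h$. Its odds remain at least $M$. Those of $h^+$ are
multiplied by $r_{l+1}\cdots r_i\le3^{2/\varepsilon}$, and so remain at most
$1/M$. Hence (\ref{good2}) holds at index $i$, and $\Delta d_i<0$ yields
(\ref{ind}). Take $i=k$, and recall that $M$ can be arbitrarily large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
By Lemma~\ref{l1} and Proposition~\ref{p1}, we may assume $b_k\to\infty$.

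If $R_k$ is bounded, then $\sum d_k/a_k<\infty$. Thus $r_k\to1$ and
$a_k\uparrow\infty$. By dominated convergence $\sum_{k<n}d_k/a_n\to0$, and
(\ref{bound}) holds.

Suppose then that $R_k\to\infty$. Fix $j$, $M>1$ and $\varepsilon>0$ with
$(1+\varepsilon)M^2<r_j$. Put $p=1/(1+M)$ and $z_k=a_k+pd_k$. By Lemma~\ref{l2}
and Proposition~\ref{p2}, there is $k_0$ such that for $k\ge k_0$
\[
\Delta z_k\ge(1-2p)d_k\ \text{ if }r_k\le1+\varepsilon,\qquad
\Delta a_k\ge(1-p)d_k\ \text{ if }r_k>1+\varepsilon .
\]
The second inequality implies the first. So
$z_m\ge(1-2p)\sum_{k_0\le k<m}d_k$ for all $m\ge k_0$.

Given $n>k_0$, let $m$ be the largest index in $[k_0,n]$ with
$r_m\le1+\varepsilon$. Then
\begin{gather*}
(1+\varepsilon)a_m\ge b_m=z_m+(1-p)d_m\ge(1-2p)\sum_{k_0\le k\le m}d_k,\\
a_n-a_m\ge(1-p)\sum_{m<k<n}d_k .
\end{gather*}
Consequently
\[
(1+\varepsilon)a_n\ge\frac{M-1}{M+1}\sum_{k_0\le k<n}d_k .
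\]
If there is no such $m$, this follows directly by summing
$\Delta a_k\ge(1-p)d_k$. Since $\sum d_k=\infty$, letting $n\to\infty$, then
$\varepsilon\downarrow0$ and $M\uparrow\sqrt{r_j}$, proves (\ref{bound}). The
last assertion follows from $\liminf d_k>0$.
\end{proof}

\section{Self-exciting models and proof of Theorems \ref{t2} and \ref{t3}}\label{s4}

It suffices to check (\ref{se}) when $h'$ has $k$ arrivals in $[0,t]$ and $h''$
has one more, at a time $s$.

\begin{proof}[Proof of Theorem~\ref{t3}]
By (\ref{L}), with $j=n_{h'}(u)$,
\begin{equation}\label{ratio}
\frac{L(u;h'')}{L(u;h')}=
\exp\Big(-\int_{\max(u,s)}^t\Delta d_{n_{h'}(v)}\,dv\Big)\times
\begin{cases}r_k&\text{if }u<s,\\ r_k/r_j&\text{if }u>s.\end{cases}
\end{equation}
We shall also use the identity, valid for $c\ge0$ and $x>0$,
\[
\frac{(1+x)(1+cx)}{x}\big[F_{k+1}(cx)-F_k(x)\big]
=\Big(1+\frac1x\Big)\Delta a_k+c(1+x)\Delta b_k-(1-c)d_k .
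\]
If $\Delta a_k,\Delta b_k\ge0$, the infimum over $x$ of the right-hand side is
\[
\big(\sqrt{\Delta a_k}+\sqrt{c\,\Delta b_k}\big)^2-(1-c)d_k .
\]
For nondecreasing rates we have $c_k\le1$, and (\ref{crit}) is therefore
equivalent to
\begin{equation}\label{Fc}
F_{k+1}(c_kx)\ge F_k(x)\qquad\text{for all }x>0 .
\end{equation}

\textit{Sufficiency.} If $d_0\ge\dots\ge d_{k+1}$, then $r_0\ge\dots\ge r_k$, and
(\ref{ratio}) is at least $r_k/r_0$. So in all cases
$\Psi(h'')\ge c_k\Psi(h')$, and (\ref{Fc}) gives (\ref{se}) when $0<G(t)<1$. If
$G(t)$ is $0$ or $1$, then (\ref{se}) is just the monotonicity of $a_k$ or of
$b_k$.

\textit{Necessity.} Fix $h',h''$ and a point $u\in(0,t)$ that is not an arrival
time, and let $q$ be the ratio (\ref{ratio}). Given $x>0$, choose $\pi\in(0,1)$
with $\pi L(u;h')/(1-\pi)=x$. Let $G$ spread mass $\pi$ uniformly on
$[u,u+\delta]$, and mass $1-\pi$ uniformly on $[t+1,t+2]$. As $\delta\to0$,
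(\ref{se}) becomes $F_{k+1}(qx)\ge F_k(x)$. Letting $x\to0$ and $x\to\infty$
shows that both sequences of rates are nondecreasing.

Now let $h'$ have $j\le k$ arrivals at $0$ and $k-j$ at $t$. Take $s=0$ and
$u=t/2$, so that $q=(r_k/r_j)e^{-t\Delta d_j/2}$. With $j=0$ and $t\to0$ we get
$q\to r_k/r_0$. If $\Delta d_j>0$ for some $j\le k$, then $t\to\infty$ gives
$q\to0$. Thus $q$ can approach $c_k$, and (\ref{Fc}) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
a) Here $d_k=\alpha_1-\alpha_0$ and $c_k=r_k/r_0\ge1/r_0$. Condition
(\ref{crit}) reads
\begin{equation}\label{beta}
\beta\ge(\alpha_1-\alpha_0)\,\frac{1-\sqrt{c_k}}{1+\sqrt{c_k}} .
\end{equation}
It holds for $\beta=0$, since then $c_k=1$. Its right-hand side never exceeds
\[
(\alpha_1-\alpha_0)\frac{\sqrt{r_0}-1}{\sqrt{r_0}+1}
=(\sqrt{\alpha_1}-\sqrt{\alpha_0})^2 .
\]
This proves sufficiency.

Conversely, let $\beta>0$, and let the process be self-exciting for one
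continuous $G$. We have $r_k\to1$ and $\sum(r_k-1)=\infty$, so $R_k\to\infty$.
Lemma~\ref{l2}, which does not require (H), applies with $j=0$. By
(\ref{good2}), $\beta\ge(\alpha_1-\alpha_0)(M-1)/(M+1)$ for all
$1<M<\sqrt{r_0}$, which proves necessity.

Finally, the left-hand side of (\ref{bound}) equals
$\beta/(\alpha_1-\alpha_0)$, and the supremum on the right is attained at $j=0$.
The two sides agree at the critical $\beta$.

\smallskip
b) The sequences $d_k$ and $r_k$ are increasing, $d_k<d$, and
$\Delta d_{k+1}=\Delta d_k/r_0$. Let $\eta=g/\bG\ge d$. By continuity we may take
all arrival times distinct and positive.

For $v\in[s,t]$, let $w_1(v)$ and $w_2(v)$ be the reciprocals of the odds of $h'$
and $h''$ restricted to $[0,v]$. They are finite because $G(s)>0$. Put
$D=w_2-w_1$ and $m=n_{h'}(v)$. We claim that
\begin{equation}\label{inv}
D(v)\le\Delta d_m/d\qquad\text{for }s\le v\le t .
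\end{equation}
At $v=s$ we have $w_2=w_1/r_m$, so $D\le0$. Between arrivals, (\ref{wait}) gives
$\dot w_1=-\eta w_1^2-(\eta-d_m)w_1$ almost everywhere, and the same equation for
$w_2$ with $d_{m+1}$. Hence
\[
\dot D=-\eta(w_1+w_2)D-(\eta-d_{m+1})D+w_1\Delta d_m .
\]
This is nonpositive whenever $D\ge\Delta d_m/d$, so waiting preserves
(\ref{inv}). At a common arrival, $D$ is replaced by
\[
\frac{w_2}{r_{m+1}}-\frac{w_1}{r_m}\le\frac{D}{r_m}
\le\frac{\Delta d_m}{d\,r_0}=\frac{\Delta d_{m+1}}{d}.
\]
The claim follows. At time $t$ it gives
\[
\frac{1+w_2}{1+w_1}\le1+\frac{\Delta d_k}{d}\le\frac{d_{k+1}}{d_k}.
\]
Therefore $\mu(h'')=a+d_{k+1}/(1+w_2)\ge a+d_k/(1+w_1)=\mu(h')$.
\end{proof}

\section{Discussion and concluding remarks}\label{s5}

\textbf{Example} \textit{(Load sharing in a changing environment)}. One
motivation of \cite{DS} is a system of $n$ identical components that share a load
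and are exposed to a common change point. Suppose that, after $k$ failures, each
survivor has failure rate $\alpha_0+\beta k$ before the change and
$\alpha_1+\beta k$ after it. Here $0<\alpha_0<\alpha_1$, $\beta\ge0$ and $n\ge3$.
We ask whether additional failures can only raise the observer's hazard rate
$\mu(h)/(n-k)$ for a given survivor. This is a dependence property in the spirit
of \cite{SS}.

Now $d_k=(n-k)(\alpha_1-\alpha_0)$ is decreasing, and
$r_k=(\alpha_1+\beta k)/(\alpha_0+\beta k)$ is nonincreasing. So the infimum of
(\ref{ratio}) is again $r_k/r_0$. The proof of Theorem~\ref{t3} applies with the
per-component rates in $F_k$, and leads to (\ref{beta}) for $k\le n-2$. Thus the
property holds for all continuous priors if and only if
\[
\beta\ge(\alpha_1-\alpha_0)\tanh\Big(\frac14\log
\frac{\alpha_1(\alpha_0+(n-2)\beta)}{\alpha_0(\alpha_1+(n-2)\beta)}\Big).
\]
The right-hand side is bounded and concave in $\beta$, and vanishes at $0$. Its
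slope there is $(n-2)(\alpha_1-\alpha_0)^2/(4\alpha_0\alpha_1)$. The condition is
therefore satisfied for every $\beta\ge0$ exactly when
\[
n\le2+\frac{4\alpha_0\alpha_1}{(\alpha_1-\alpha_0)^2}.
\]
If the change doubles the baseline rate, this means at most ten components. For
larger $n$ the condition fails precisely on an interval $(0,\beta_n)$, and
$\beta_n\uparrow(\sqrt{\alpha_1}-\sqrt{\alpha_0})^2$.

\begin{remark}
The arXiv version of \cite{DS} offers an example against (\ref{se}). It takes
$\bG(t)=e^{-t}$, $a_0=a_1=1$, $b_0=2$ and $b_1=B\gg2$, and compares the empty
history with a history having one arrival. For large $t$ this pair reverses the
order of the posterior probabilities, but it never reverses that of the
intensities. Indeed, $z=\mu-1$ solves $\dot z=(d_k-z)(1-z)$ between arrivals, so
$z=t/(1+t)<1$ for the empty history. At the arrival $z$ jumps upwards, and
afterwards it either stays at least $1$ or satisfies $\dot z\ge(1-z)^2$.

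The conclusion drawn in \cite{DS} is nevertheless correct. Extend the rates by
$a_k=1$ and $b_k=B$ for all $k\ge1$. By Theorem~\ref{t1}, (\ref{se}) fails for
some longer pair of histories whenever $B>2$.
\end{remark}

\begin{remark}
We have not used Theorem~1 of \cite{DS}, on delaying arrivals. In the conditional
model considered here, that statement needs a further hypothesis, such as the
monotonicity of $d_k$ under which it is first derived there. To see this, move a
single arrival $s$ within an interval on which $G$ is constant and positive. The
part of $\Psi$ that varies is proportional to $e^{(d_1-d_0)s}$, and it decreases
if $d_1<d_0$.
\end{remark}

For exponential priors, Theorems~\ref{t1} and~\ref{t2} locate exactly the
threshold for the existence of bounded, non-constant, self-exciting rates. We
have not determined this threshold for priors that satisfy neither (H) nor the
hypothesis of Theorem~\ref{t2}\,b).

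\end{document}
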